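# Sharp Size Limits for Convex Localization of Biclusters in Large Noisy Matrices

Claude

*Autonomous unpublished manuscript*

## Abstract

Exhaustive search finds a small elevated submatrix of a Gaussian matrix at a signal strength far below the one required by the usual convex relaxations. We ask how large a convex program must be to close a given part of this gap, and we determine the leading constant in the exponent of its size. Let the matrix be $n_1\times n_2$ with noise variance $\sigma^2$, let the bicluster be $k_1\times k_2$ and of subpolynomial size, and put $H_i=k_i\log n_i$. There are three main results.

1. No linear or semidefinite program of size $r$ localizes the bicluster below the signal strength $(1-o(1))\,\sigma\sqrt{2H_1H_2/\log r}$, provided that $\log(n_1n_2)\le\log r\ll\min(H_1,H_2)$. This covers arbitrary penalties and constraints and uses no hardness conjecture.
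2. An explicit linear program attains this limit, with the same constant, at every superpolynomial size in this range.
3. A convex program that attains the minimax rate must have size $\exp(\Omega(\min(H_1,H_2)))$, matching exhaustive search up to the constant in the exponent.

## 1 Introduction

A bicluster is a set of rows and a set of columns on whose intersection a data matrix is unusually large. Kolar, Balakrishnan, Rinaldo and Singh [20] found the minimax signal strength for localizing one in Gaussian noise, and showed that a scan over all submatrices attains it. They also examined two convex programs: a semidefinite relaxation of the sparse singular value decomposition (SSVD), and a combination of nuclear norm and $\ell_1$ penalties. For small biclusters, both turned out to need a signal of the same order as entrywise thresholding.

One can try to do better by adding variables and constraints. With enough of them the scan itself becomes a linear program. What does each increase in size buy, if the program is designed as well as possible?

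We use the model of [20]. The observation is

$$A=\beta uv'+\Delta\in\mathbb R^{n_1\times n_2},\qquad u=\mathbf 1_{K_1}/\sqrt{k_1},\quad v=\mathbf 1_{K_2}/\sqrt{k_2}. \tag{1}$$

The entries of $\Delta$ are independent $\mathcal N(0,\sigma^2)$ variables, and the unknown sets $K_i\subset[n_i]$ have known sizes $k_i$. We write

$$K=(K_1,K_2),\qquad \mu=\beta/\sqrt{k_1k_2},\qquad L_i=\log n_i,\qquad H_i=k_iL_i .$$

Thus $\mu$ is the signal per entry. The minimax scaling is $\beta\asymp\sigma\sqrt{\max(H_1,H_2)}$.

A convex set has *size $r$* if it can be written as $\{x:\exists y,\ (x,y)\in\mathcal L,\ M(x,y)\succeq0\}$, where $\mathcal L$ is an affine subspace and $M$ is an affine map into symmetric matrices of order at most $r$. Linear programs with $r$ inequalities correspond to diagonal $M$. A *convex procedure of size $r$* is an estimator

$$\widehat X=\operatorname*{argmax}_{X\in\mathbb R^{n_1\times n_2}}\ \langle A,X\rangle-f(X), \tag{2}$$

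where $f$ takes values in $\mathbb R\cup\{+\infty\}$ and its epigraph has size $r$. The function $f$ may depend on $n_1,n_2,k_1,k_2,\beta$ and $\sigma$, but not on $A$. It need not be symmetric or efficiently constructible.

The procedure *localizes* the bicluster if the maximizer is unique and

$$\operatorname{supp}\widehat X=K_1\times K_2,\qquad \|\widehat X-uv'\|_*\le 1/2, \tag{3}$$

where $\|\cdot\|_*$ is the nuclear norm. Procedures that estimate a multiple of $uv'$ are rescaled first. Both convex programs of [20] have the form (2) with $r=O(n_1n_2)$.

Our answer is the threshold

$$\beta_r=\sigma\sqrt{\frac{2H_1H_2}{\log r}} . \tag{4}$$

Table 1 summarizes the results for $n_1=n_2=n$ and $k_1=k_2=k\to\infty$ with $k=n^{o(1)}$.

| Size | $r=3n^s$, integer $s\ge3$ | $\log n\ll\log r\ll k\log n$ | $\log r\asymp k\log n$ |
|---|---|---|---|
| Necessary $\beta/\sigma$ | $k\sqrt{2\log n/s}$ | $k\log n\sqrt{2/\log r}$ | order $\sqrt{k\log n}$ |
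| Sufficient $\beta/\sigma$ | $k\sqrt{2\log n/(s-1)}$ | $k\log n\sqrt{2/\log r}$ | order $\sqrt{k\log n}$ |
| | Theorems 1 and 2 | Corollary 3 | [20] and Theorem 2 |

*Table 1: Signal strength for the best convex procedure of size $r$. Factors $1\pm o(1)$ are omitted.*

### 1.1 Related work

Sharp statistical thresholds for model (1) were found in [9]. Reductions from planted clique give conditional evidence that efficient algorithms cannot reach the statistical limits of this and related models [24, 10, 7]. Particular semidefinite relaxations are analyzed in [12, 17]. The idea of trading the tightness of a relaxation against statistical accuracy was developed by Chandrasekaran and Jordan [11].

Among statistical lower bounds, the closest to ours concern the sum-of-squares hierarchy. Wang, Gu and Liu [28] treat its fixed levels for estimating the mean of a sparse submatrix, and [18, 26] treat growing degrees for sparse PCA. Also for sparse PCA, enumerating small subsets of the support is known to interpolate between thresholding and exhaustive search [14], and this can be done within the hierarchy [15]. Evidence for the approximate optimality of that tradeoff comes from low-degree polynomials [14] and free energy barriers [2]. Our linear program uses the same enumeration idea, in the manner of Sherali and Adams [27].

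Lower bounds for arbitrary programs belong to the theory of extension complexity. Lee, Raghavendra and Steurer [22] proved superpolynomial bounds for semidefinite programs, and exponential bounds have recently been obtained [25, 21, 29]. These concern worst-case combinatorial optimization. For random instances, lower bounds on linear programs appear in [6, 8]. We know of no earlier result that determines the leading constant of $\log r$, over all semidefinite programs, for a planted problem.

Our lower bound borrows several ideas. It starts from a positive semidefinite factorization of the slack [16]. It tests this factorization against a truncated planted model, as in pseudo-calibration [1, 8]. Approximating a factor by a sum of simple squares is the strategy of [22], and a noise operator also enters the lifting theorem of [21]. We prove the version we need (Lemma 8) and claim no priority for it. Lemma 7 adapts the halving and container arguments of [23, 19], and was suggested by work on the polynomial and query complexity of matching [3, 4]. The sharp constant comes from an inequality for unions of two rectangles (Lemma 6), combined with extrapolation from such unions.

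Section 2 states the lower bound and Section 3 gives the linear program that matches it. Section 4 draws consequences and Section 5 lists what remains open. The proofs follow the references.

## 2 Lower bound

In this section the bicluster is drawn uniformly at random, so the conclusion also holds for the least favorable bicluster.

**Theorem 1.** *For every $\varepsilon,\delta\in(0,1)$ there is $\gamma>0$ with the following property. Suppose that*

$$\log(3k_1k_2)\le\gamma\min(L_1,L_2),\qquad n_1n_2\le r\le\exp\big(\gamma\min(H_1,H_2)\big).$$

*If $\beta\le(1-\varepsilon)\beta_r$, then every convex procedure of size $r$ localizes the bicluster with probability less than $\delta$.*

The constant has a simple interpretation. In pure noise, the expected number of $a\times b$ submatrices with average at least $\mu$ is roughly

$$\exp\big(aL_1+bL_2-ab\mu^2/(2\sigma^2)\big).$$

The exponent has a saddle point at $(a,b)=(2\sigma^2L_2/\mu^2,\ 2\sigma^2L_1/\mu^2)$, where it equals $2\sigma^2H_1H_2/\beta^2$. On the logarithmic scale, the theorem says that the program must be as large as the number of spurious submatrices at this saddle.

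The proof plants signal on only a subset $z$ of the entries of the bicluster. For suitable small $z$, the expected slack of a successful program is nearly an affine function of $z$. This affine function is negative at the full bicluster. If the program is small, the expected slack is also nearly a sum of squares of functions built from rectangles below the saddle. We show that the two expressions agree closely enough to extrapolate to the full bicluster, which is a contradiction.

## 3 An optimal linear programming procedure

Arrange the $n_1$ rows on a circle and fix an integer $2\le t\le k_1$. A *window* is a sequence $W=(w_1,\dots,w_t)$ of distinct rows that are met in this order on one clockwise turn starting at $w_1$. The window *skips* row $i$ if $i\notin W$ and $i$ lies on the clockwise arc from $w_1$ to $w_t$.

The program has a variable $p_W\in\mathbb R$ and a vector $y_W\in\mathbb R^{n_2}$ for each window. It maximizes $\langle A,X\rangle$ subject to

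$$
\begin{gathered}
X=\frac1{t\sqrt{k_1k_2}}\sum_W\mathbf 1_W\,y_W',\qquad 0\le y_{Wj}\le p_W,\qquad \sum_jy_{Wj}=k_2p_W,\qquad \sum_Wp_W=k_1,\\
\frac1t\sum_{W\ni i}p_W+\frac1{t-1}\sum_{W\text{ skips }i}p_W=1\quad\text{for every row }i .
\end{gathered}\tag{5}
$$

This is a convex procedure of size $3n_2n_1^t$.

Every bicluster is feasible. Put $p_W=1$ on the $k_1$ runs of $t$ cyclically consecutive elements of $K_1$, put $p_W=0$ elsewhere, and let $y_W=p_W\mathbf 1_{K_2}$. A row in $K_1$ belongs to $t$ runs and is skipped by none. Any other row is skipped by $t-1$ runs. So the constraints hold and $X=uv'$.

**Theorem 2.** *Let $2\le t\le k_1$ and $\delta\in(0,1)$. If*

$$\frac\beta\sigma\ \ge\ \sqrt{\frac{2k_1k_2}{t}}\left(\sqrt{L_2}+3\sqrt{\log\frac{k_1k_2}\delta}\right)+10\sqrt{H_1}, \tag{6}$$

*then for every bicluster, $uv'$ is the unique optimal $X$ in (5) with probability at least $1-16\delta-2/n_1$.*

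The purpose of the last constraint in (5) is to make a window pay for each true row it skips. Without it, the program could choose freely among the $t$-subsets of $K_1$ in order to fit the noise in a false column.

## 4 Consequences

In this section we consider sequences of problems with

$$\log(3k_1k_2)=o(\min(L_1,L_2)). \tag{7}$$

### 4.1 The sharp threshold

**Corollary 3.** *Assume (7) and $\log(n_1n_2)\ll\log r\ll\min(H_1,H_2)$, and fix $\varepsilon\in(0,1)$. If $\beta\le(1-\varepsilon)\beta_r$, every convex procedure of size $r$ localizes a uniformly random bicluster with probability tending to zero. If $\beta\ge(1+\varepsilon)\beta_r$, a linear program of size $r$ localizes it with probability tending to one.*

Semidefinite constraints therefore give no first-order advantage over linear ones in this range.

For example, take a square problem with $\log n\ll k=n^{o(1)}$ and a fixed ratio $\mu/\sigma$. The smallest successful convex procedure then has size

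$$n^{(2\sigma^2/\mu^2+o(1))\log n}.$$

If instead $\mu^2=2\sigma^2\log n/s$ for a fixed real $s>2$, Theorems 1 and 2 place the smallest size between $n^{s-o(1)}$ and $3n^{\lfloor s\rfloor+2}$.

### 4.2 Procedures that attain the minimax rate

The discussion in [20] leaves open whether an efficient procedure can be minimax optimal. Within the class (2), and for small biclusters, it cannot.

**Corollary 4.** *Assume (7) and $\log(n_1n_2)\ll\min(H_1,H_2)$. For all $C>0$ and $\delta\in(0,1)$ there is $c>0$ such that, eventually, any convex procedure that localizes a uniformly random bicluster with probability at least $\delta$ at some $\beta\le C\sigma\sqrt{\max(H_1,H_2)}$ has size greater than $\exp(c\min(H_1,H_2))$. Conversely, size $\exp((1+o(1))\min(H_1,H_2))$ suffices when $\beta\ge12\sigma\sqrt{\max(H_1,H_2)}$.*

### 4.3 Relaxations of the scan on pure noise

Call (2) a *relaxation of the scan* if $f$ is the convex indicator function of a set containing every matrix $uv'$ of model (1). The same constant governs the best bound on the scan statistic that such a relaxation can certify.

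**Corollary 5.** *Under the assumptions of Corollary 3, let $A=\Delta$. Every relaxation of the scan of size $r$ has value at least $(1-\varepsilon)\beta_r$ with probability tending to one. A linear relaxation of size $r$ has value at most $(1+\varepsilon)\beta_r$ with probability tending to one.*

## 5 Discussion

For subpolynomial biclusters, the best convex procedures obey $\beta^2\log r\sim2\sigma^2H_1H_2$ throughout the range between polynomial size and exhaustive search. The two ends of this range are less precisely understood. At polynomial size we have the exponent to within an additive 2. At the minimax scale we have only the order of $\log r$.

Theorem 1 allows $k$ to be a small power of $n$, but we do not know the exact constant when that power is fixed. The formula must eventually change: a relaxation of polynomial size succeeds once $\beta\gtrsim\sigma\sqrt{n+k\log n}$ [12], which is below (4) when $k\gg\sqrt n$.

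Finally, the lower bound concerns programs in which the data enter through the linear term and whose solution is itself the estimate. It does not cover data-dependent constraints or arbitrary rounding, and it is not a lower bound on the running time of general algorithms.

## 6 Appendix: Proofs of the main results

Dividing $A$ and $f$ by $\sigma$, we take $\sigma=1$. Throughout, $G$ and $\xi$ are independent standard Gaussian $n_1\times n_2$ matrices. The Gaussian estimates we use are collected in Section 8.

### 6.1 Proof of Theorem 1

Suppose the theorem fails for some $\varepsilon,\delta$. Then there is a sequence of counterexamples with $\gamma\to0$, and all asymptotic notation refers to this sequence. Set

$$\eta=\frac\varepsilon8,\qquad \Lambda=\frac{\log r}{1-3\eta},\qquad t_i=\frac\Lambda{L_i},\qquad \theta=\sqrt{\frac{2L_1L_2}\Lambda},\qquad m=2(t_1+t_2).$$

Then $t_i\ge1$, $\Lambda\to\infty$ and $\theta^2t_1t_2=2\Lambda$.

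Let $L=\min(L_1,L_2)$, which tends to infinity. We have $m\le4\Lambda/L$. Both $\Lambda$ and $\beta_r^2/2$ are eventually at most $k_1k_2L$, and $\beta_r^2\ge2\max(H_1,H_2)/\gamma$. Hence

$$m\log(3k_1k_2\Lambda)=o(\Lambda),\qquad \beta_r=e^{o(\Lambda)},\qquad \Lambda+k_1+k_2=o(\beta_r^2). \tag{8}$$

We need some terminology for the grid $\Gamma=[k_1]\times[k_2]$. A *line* is a row or column of $\Gamma$. For a set $S$ of lines, $|S|_1$ and $|S|_2$ count its rows and its columns. The rectangle $E(S)$ consists of the entries whose row and column both belong to $S$. We call $S$ *small* if $|S|_1\le t_1$ and $|S|_2\le t_2$.

A *pattern* is a subset $z\subset\Gamma$, and we write $z_S=z\cap E(S)$. A pattern is *admissible* if there are small sets $S_1,S_2$ with

$$z\subset E(S_1\cup S_2),\qquad \big|z\setminus(E(S_1)\cup E(S_2))\big|\le\eta t_1t_2 . \tag{9}$$

Subsets of admissible patterns are admissible. An admissible pattern meets at most $m$ lines and has at most $4t_1t_2$ entries, so $\theta^2|z|\le8\Lambda$.

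The following three lemmas are proved in Section 7.

**Lemma 6.** *Let $z$ be admissible. If $S$ is not small and every line of $S$ meets $z$, then*

$$|S|_1L_1+|S|_2L_2-\tfrac12\theta^2|z_S|\ \ge\ (1-\eta)\Lambda .$$

**Lemma 7.** *There are integers $\nu(z)$, vanishing unless $z$ is admissible, such that $\|\nu\|_1\le(3k_1k_2)^{8m/\eta}$ and*

$$\sum_z\nu(z)\varphi(z)=\varphi(\Gamma)$$

*for every function $\varphi$ that depends only on $z\cap(E(S_1)\cup E(S_2))$ for some small $S_1,S_2$.*

**Lemma 8.** *Let $\rho\in(0,1)$, and write $T\phi(G)=\mathbb E_\xi\,\phi(\rho G+\sqrt{1-\rho^2}\,\xi)$. Let $P$ be a measurable positive semidefinite matrix function with $\operatorname{tr}P\le M$ everywhere. For every integer $J\ge1$ there are symmetric matrix functions $C_1,\dots,C_J$ and $R$ such that, with $B_j=TC_j$, the following hold everywhere:*

$$T^JP=\sum_{j=1}^JT^{J-j}(B_j^2)+R,\qquad \|C_j\|_F^2\le M,\qquad \|R\|_F\le2^{-J/2}M .$$

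By (8), the coefficients of Lemma 7 satisfy $\|\nu\|_1=e^{o(\Lambda)}$. Since they are integers, this also bounds the size of their support.

**Step 1: a successful procedure has small expected slack.** Define

$$h(G)=\sup_{\|X\|_F\le2}\ \langle G,X\rangle-f(X),\qquad w=\mathbb Eh(G).$$

The procedure sometimes succeeds, so $f$ is a proper convex function that is finite somewhere in this ball. Therefore $h$ is finite, convex and 2-Lipschitz.

By convexity, $h(A)\ge h(\Delta)+\beta\langle\nabla h(\Delta),uv'\rangle$ almost surely. Since $K$ is uniform and independent of $\Delta$,

$$\mathbb E\langle\nabla h(\Delta),uv'\rangle^2\le\mathbb E\|\nabla h(\Delta)_{K_1K_2}\|_F^2\le\frac{4k_1k_2}{n_1n_2}\to0 .$$

Also $\operatorname{Var}h(\Delta)\le4$. Thus $h(A)\ge w-o_P(\beta_r)$.

When (3) holds, $\widehat X$ lies in the ball, so $h(A)=\langle A,\widehat X\rangle-f(\widehat X)$. Moreover,

$$\langle\Delta,\widehat X\rangle\le\tfrac32\|\Delta_{K_1K_2}\|_{\rm op}=o_P(\beta_r).$$

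These bounds and (3) hold together with probability at least $\delta/2$. For each $K$ for which they can hold together, fix one such realization of $\widehat X$ and call it $X_K$. This gives a set $\mathcal G$ of biclusters, of probability at least $\delta/2$, on which uniformly

$$\|X_K\|_F\le\tfrac32,\qquad s_K:=\langle X_K,uv'\rangle\in[\tfrac12,\tfrac32],\qquad d_K:=w+f(X_K)\le(1-\varepsilon)\beta_rs_K+o(\beta_r). \tag{10}$$

The number $d_K$ is the mean of the nonnegative slack $h(G)-\langle G,X_K\rangle+f(X_K)$, so $d_K\ge0$. The remaining steps derive a contradiction from (10).

**Step 2: factorization.** The set $\{(X,y):y\ge f(X),\ \|X\|_F\le2\}$ has size $r+n_1n_2+1$. By Lemma 9 in Section 9, the slack equals $\operatorname{tr}P_0(G)Q_0(K)$ for positive semidefinite matrices of at most this order.

Put $c_0=9\sqrt\Lambda$, which is $o(\beta_r)$, and let $\bar X=\mathbb E_K[\mathbf 1_{\mathcal G}X_K]$. Define

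$$\mathcal A=\{G:\ h(G)\le w+c_0,\ -\langle G,\bar X\rangle\le c_0\}.$$

Gaussian concentration gives $\mathbb P(G\notin\mathcal A)\le2e^{-10\Lambda}$.

On $\mathcal A$ let $P=P_0\oplus(w+c_0-h(G))$, and on $\mathcal G$ let $Q=Q_0\oplus1$. Set both to zero elsewhere. They are positive semidefinite, have order at most $4r$, and satisfy

$$\operatorname{tr}P(G)Q(K)=\mathbf 1_{\mathcal A}(G)\,\mathbf 1_{\mathcal G}(K)\,\big(c_0+d_K-\langle G,X_K\rangle\big). \tag{11}$$

Let $\bar Q=\mathbb E_KQ(K)$. Replace $P$ by $\bar Q^{1/2}P\bar Q^{1/2}$ and $Q$ by $\bar Q^{-1/2}Q\bar Q^{-1/2}$, with inverses taken on the range of $\bar Q$. This preserves (11), and now $\operatorname{tr}P(G)=\mathbb E_K\operatorname{tr}P(G)Q(K)$ and $\mathbb E_K\operatorname{tr}Q\le4r$.

Finally, remove from $\mathcal G$ every $K$ with $\operatorname{tr}Q(K)>16r/\delta$ and set $Q(K)=0$ there, leaving $P$ and $\mathcal A$ unchanged. Then (11) still holds, and eventually

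$$\mathbb P(\mathcal G)\ge\delta/4,\qquad \operatorname{tr}P\le2c_0+\tfrac32\beta_r+o(\beta_r)\le2\beta_r,\qquad \operatorname{tr}Q\le16r/\delta . \tag{12}$$

**Step 3: planting a pattern.** Apply Lemma 8 with

$$M=2\beta_r,\qquad J=\lceil6\Lambda\rceil,\qquad \rho=1-\eta/J .$$

For $0\le j\le J$ let $Y_j(G)=\rho^{J-j}G+\sqrt{1-\rho^{2(J-j)}}\,\xi$, so that $T^{J-j}\phi(G)=\mathbb E_\xi\,\phi(Y_j(G))$.

Let $\omega$ be a uniformly random pair of injections $[k_i]\to[n_i]$, independent of $G$ and $\xi$. Its image is a uniform bicluster $K$. For a pattern $z$, let $z^\omega$ be the $n_1\times n_2$ indicator matrix of its image. Define the event

$$\mathcal E=\big\{\theta\langle G,z_U^\omega\rangle\le\eta\Lambda\ \text{ for all }z\in\operatorname{supp}\nu\text{ and all sets }U\text{ of lines}\big\}.$$

It involves at most $2^m\|\nu\|_1=e^{o(\Lambda)}$ centered Gaussian variables, each of variance at most $8\Lambda$. Hence $\mathbb P(\mathcal E^c)\le e^{-\eta^2\Lambda/16+o(\Lambda)}$.

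For every pattern $z$, define

$$\Phi(z)=\Big(\mathbf 1_{\mathcal E}\;Q(K)^{1/2}\,B_j\big(Y_j(G+\theta z^\omega)\big)\Big)_{j=1}^J .$$

We regard $\Phi(z)$ as a vector in the Hilbert space of $J$-tuples of random matrices, with squared norm $\sum_j\mathbb E\|\cdot\|_F^2$. Define also

$$\ell(z)=\mathbb E\Big[\mathbf 1_{\mathcal G}(K)\big(c_0+d_K-\rho^J\theta\langle z^\omega,X_K\rangle\big)\Big],$$

which is affine in the indicator vector of $z$. We claim that, uniformly over admissible $z$,

$$\big|\,\|\Phi(z)\|^2-\ell(z)\big|\le e^{-\eta^2\Lambda/32+o(\Lambda)},\qquad \ell(z)=O(\beta_r). \tag{13}$$

Let $G'=Y_0(G+\theta z^\omega)$. The event $\mathcal E$ does not involve $\xi$, so Lemma 8 gives

$$\|\Phi(z)\|^2=\mathbb E\big[\mathbf 1_{\mathcal E}\operatorname{tr}Q(K)P(G')\big]-\mathbb E\big[\mathbf 1_{\mathcal E}\operatorname{tr}Q(K)R(G+\theta z^\omega)\big].$$

The last term has absolute value at most $(16r/\delta)2^{-J/2}\cdot2\beta_r$, which is eventually below $e^{-\Lambda}$.

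Given $\omega$, the matrix $G'$ is standard Gaussian shifted by $\rho^J\theta z^\omega$, and the squared norm of the shift is at most $8\Lambda$. By (17), $\mathbb P(G'\notin\mathcal A)\le2e^{-\Lambda}$.

The variable $\mathbf 1_{\mathcal G}(c_0+d_K-\langle G',X_K\rangle)$ has mean $\ell(z)$ and $L^2$ norm $O(\beta_r)$. By (11), it equals $\mathbf 1_{\mathcal E}\operatorname{tr}Q(K)P(G')$ on $\mathcal E\cap\{G'\in\mathcal A\}$, and the latter vanishes off this event. The Cauchy–Schwarz inequality now gives (13).

**Step 4: only small sets of lines contribute.** For a set $S$ of lines, put

$$\Phi_S(z)=\sum_{U\subset S}(-1)^{|S\setminus U|}\Phi(z_U).$$

Then $\Phi(z)=\sum_S\Phi_S(z)$. The term $\Phi_S(z)$ depends only on $z_S$, and it vanishes if some line of $S$ does not meet $z$.

Fix $z\in\operatorname{supp}\nu$ and a set $S$ that is not small and all of whose lines meet $z$. In particular $|S|\le m$. For a line $l$ of the data matrix, let $\mathbb E_l$ be the operator that averages over the Gaussian entries of $l$. These operators commute. Put

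$$B_j^{\omega}=\prod_{l\in\omega(S)}(\mathrm{Id}-\mathbb E_l)\,B_j .$$

The difference $B_j-B_j^\omega$ is a signed sum of functions, each of which ignores some line of $\omega(S)$. Such a function contributes nothing to the alternating sum defining $\Phi_S(z)$, because $z_U$ and $z_{U\cup\{l\}}$ differ only on the line $l$. We may therefore replace $B_j$ by $B_j^\omega$ in that sum.

Now apply the triangle inequality and (12). For fixed $\omega$ and $\xi$, use the definition of $\mathcal E$ and the shift bound (18) to remove the shift $\theta z_U^\omega$ from each term. The result is

$$\|\Phi_S(z)\|^2\le4^m\,\frac{16r}\delta\,\exp\Big(\eta\Lambda+\tfrac12\theta^2|z_S|\Big)\sum_{j=1}^J\mathbb E\|B_j^\omega(G)\|_F^2 . \tag{14}$$

To bound the last factor, expand $C_j$ in product Hermite polynomials. The operator $T$ multiplies a polynomial of degree $d$ by $\rho^d$. The polynomial survives in $B_j^\omega$ only if its variables meet every line of $\omega(S)$. They meet at most $d$ rows and $d$ columns, so this has probability at most $(d/n_1)^{|S|_1}(d/n_2)^{|S|_2}$ over $\omega$. By orthogonality,

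$$\mathbb E\|B_j^\omega(G)\|_F^2\le2\beta_r\Big(\sup_{d\ge1}\rho^{2d}d^m\Big)n_1^{-|S|_1}n_2^{-|S|_2}\le2\beta_r\Big(\frac{mJ}\eta\Big)^m e^{-|S|_1L_1-|S|_2L_2}.$$

Insert this in (14), and use (8), Lemma 6 and $r=e^{(1-3\eta)\Lambda}$:

$$\|\Phi_S(z)\|^2\le\exp\big((1-3\eta)\Lambda+\eta\Lambda-(1-\eta)\Lambda+o(\Lambda)\big)=e^{-\eta\Lambda+o(\Lambda)}.$$

Let $\Psi(z)=\sum_{S\text{ small}}\Phi_S(z)$. For $z\in\operatorname{supp}\nu$, at most $2^m$ nonzero terms have been dropped, so $\|\Phi(z)-\Psi(z)\|\le e^{-\eta\Lambda/2+o(\Lambda)}$. By (13) we have $\|\Phi(z)\|\le e^{o(\Lambda)}$, and therefore

$$\big|\,\|\Psi(z)\|^2-\ell(z)\big|\le e^{-\eta^2\Lambda/32+o(\Lambda)}\qquad\text{for all }z\in\operatorname{supp}\nu . \tag{15}$$

**Step 5: extrapolation.** The function $\|\Psi(z)\|^2$ is a sum of terms $\langle\Phi_{S_1}(z),\Phi_{S_2}(z)\rangle$ with $S_1,S_2$ small. Lemma 7 applies to each of them. It also applies to each term of $\ell$, since $t_1,t_2\ge1$. Using (15) and $\|\nu\|_1=e^{o(\Lambda)}$, we get

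$$0\le\|\Psi(\Gamma)\|^2=\sum_z\nu(z)\|\Psi(z)\|^2=\sum_z\nu(z)\ell(z)+o(1)=\ell(\Gamma)+o(1).$$

On the other hand, $\langle\Gamma^\omega,X_K\rangle=\sqrt{k_1k_2}\,s_K$ and

$$\rho^J\theta\sqrt{k_1k_2}\ge(1-\eta)\sqrt{1-3\eta}\;\beta_r\ge(1-\varepsilon/2)\beta_r .$$

By (10) and (12),

$$\ell(\Gamma)\le\mathbb P(\mathcal G)\big(o(\beta_r)-\varepsilon\beta_r/4\big)\to-\infty .$$

This contradiction proves the theorem. $\square$

### 6.2 Proof of Theorem 2

Call a row a *discrepancy* of the window $W$ if it belongs to $W\setminus K_1$, or if it belongs to $K_1$ and is skipped by $W$. Let $c(W)$ be the number of discrepancies.

A window is determined by its discrepancies and its first element, which is either a discrepancy or an element of $K_1$. So at most $(k_1+c)\binom{n_1}c\le2k_1n_1^c$ windows have $c(W)=c$.

Let $\lambda=\log(k_1/\delta)$. Consider the following inequalities, for every window $W$ with $c=c(W)$ and every set $I$ of $b\ge1$ columns:

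$$\sum_{W\times I}\Delta_{ij}\le\sqrt{2tb\,(bL_2+2cL_1+\lambda)},$$

$$-\sum_{W\times I}\Delta_{ij}\le\sqrt{2tb\,(b\log k_2+2cL_1+\lambda)}\qquad\text{if }I\subset K_2 .$$

By a union bound, each family fails with probability at most $\sum_{c\ge0}\sum_{b\ge1}2k_1n_1^{-c}e^{-\lambda}/b!\le8\delta$. Except with probability $2/n_1$, we also have $|\sum_{j\in K_2}\Delta_{ij}|\le2\sqrt{k_2L_1}$ for every row $i$. Assume that all these bounds hold.

For a set $V$ of $k_2$ columns, write $b(V)=|V\setminus K_2|$. Applying the two inequalities to $V\setminus K_2$ and $K_2\setminus V$ gives

$$\mathbf 1_W'\Delta(\mathbf 1_V-\mathbf 1_{K_2})\le t\,b(V)\,\tau+4\sqrt{t\,b(V)\,c(W)L_1},\qquad \tau=\sqrt{\frac2t}\left(\sqrt{L_2}+3\sqrt{\log\frac{k_1k_2}\delta}\right).$$

Take any feasible point of (5), and put $Z=\sqrt{k_1k_2}\,X$ and $Z^*=\mathbf 1_{K_1}\mathbf 1_{K_2}'$. The entries of $Z$ are nonnegative and sum to $k_1k_2$. Let $D$ be the sum of those outside $K_1\times K_2$.

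The numbers $x_i=t^{-1}\sum_{W\ni i}p_W$ lie in $[0,1]$ and sum to $k_1$. Set $a=\sum_{i\notin K_1}x_i=\sum_{i\in K_1}(1-x_i)$.

The polytope $\{y\in[0,1]^{n_2}:\sum_jy_j=k_2\}$ has the vectors $\mathbf 1_V$ as its vertices. Hence $y_W=\sum_Vp_{WV}\mathbf 1_V$ with $p_{WV}\ge0$ and $\sum_Vp_{WV}=p_W$. We have

$$k_2a\le D,\qquad \sum_{W,V}p_{WV}\,b(V)\le D,\qquad \sum_Wp_W\,c(W)=ta+(t-1)a\le\frac{2tD}{k_2}.$$

The first two left-hand sides are the mass of $Z$ in the false rows and in the false columns. The equality uses the last constraint of (5).

Now decompose

$$Z-Z^*=(x-\mathbf 1_{K_1})\mathbf 1_{K_2}'+\frac1t\sum_{W,V}p_{WV}\,\mathbf 1_W(\mathbf 1_V-\mathbf 1_{K_2})' .$$

The preceding bounds and the Cauchy–Schwarz inequality give

$$\langle\Delta,Z-Z^*\rangle\le4a\sqrt{k_2L_1}+\tau D+4\sqrt{\frac{L_1}t}\sqrt{D\cdot\frac{2tD}{k_2}}\le D\left(\tau+(4+4\sqrt2)\sqrt{\frac{L_1}{k_2}}\right). \tag{16}$$

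Condition (6) says that $\mu\ge\tau+10\sqrt{L_1/k_2}$. Since $4+4\sqrt2<10$,

$$\langle A,Z^*-Z\rangle=\mu D-\langle\Delta,Z-Z^*\rangle>0\qquad\text{whenever }D>0 .$$

If $D=0$, then $x=\mathbf 1_{K_1}$ and $y_W=p_W\mathbf 1_{K_2}$ for every $W$, so $Z=Z^*$. $\square$

### 6.3 Proofs of the corollaries

*Corollary 3.* The first assertion follows from Theorem 1. For the second, take

$$t=\Big\lfloor\frac{\log(r/3n_2)}{L_1}\Big\rfloor=(1+o(1))\frac{\log r}{L_1},\qquad \delta=\frac1{L_2}.$$

Eventually $2\le t\le k_1$, and the program has size $r$. By (7), the first term on the right of (6) is $(1+o(1))\beta_r$. The second is $o(\beta_r)$ because $\log r=o(H_2)$. $\square$

*Corollary 4.* Take $\gamma$ from Theorem 1 with $\varepsilon=1/2$. Put $c=\min(\gamma,1/(2C^2))$ and $r=\exp(c\min(H_1,H_2))$. Eventually $r\ge n_1n_2$, and $\beta_r/2\ge C\sqrt{\max(H_1,H_2)}$, so the theorem applies. For the converse, transpose if necessary so that $H_1\le H_2$, and use Theorem 2 with $t=k_1$ and $\delta=1/L_2$. $\square$

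*Corollary 5.* Define $h$ and $w$ as in Step 1 of Section 6.1. Suppose that $w\le(1-\varepsilon/2)\beta_r$ along a subsequence. Then (10) holds for every $K$, with $X_K=uv'$ and $\varepsilon/2$ in place of $\varepsilon$. Steps 2 to 5 show that this is impossible. The value of the relaxation is at least $h(\Delta)$, whose variance is at most 4, and the lower bound follows.

For the upper bound, choose $t$ and $\delta$ as for Corollary 3. Apply (16) with any fixed $K$, and use $D\le k_1k_2$. With probability tending to one, the value of (5) is then at most $\langle\Delta,uv'\rangle+(1+o(1))\beta_r$. The first term is standard normal. $\square$

## 7 Appendix: Technical proofs

### 7.1 Proof of Lemma 6

Let $S_1,S_2$ be as in (9). Every line of $S$ meets $z$, so $S\subset S_1\cup S_2$. Replace each $S_i$ by $S_i\cap S$, and put $S_0=S_1\cap S_2$. Then $S=S_1\cup S_2$ and

$$|z_S|\le|E(S_1)|+|E(S_2)|-|E(S_0)|+\eta t_1t_2 .$$

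For $i=0,1,2$ let $p_i=1-|S_i|_1/t_1$ and $q_i=1-|S_i|_2/t_2$. These numbers are nonnegative, and

$$\frac{|S_i|_1}{t_1}+\frac{|S_i|_2}{t_2}-\frac{|E(S_i)|}{t_1t_2}=1-p_iq_i .$$

By inclusion and exclusion,

$$\frac{|S|_1}{t_1}+\frac{|S|_2}{t_2}-\frac{|z_S|}{t_1t_2}\ \ge\ 1-\eta+p_0q_0-p_1q_1-p_2q_2 .$$

Since $S$ is not small, we may assume by symmetry that $|S|_1>t_1$. This is equivalent to $p_0>p_1+p_2$. As $q_0\ge\max(q_1,q_2)$, it follows that $p_0q_0\ge p_1q_1+p_2q_2$. Multiplying the last display by $\Lambda$ gives the lemma. $\square$

### 7.2 Proof of Lemma 7

Call $F\subset\Gamma$ *covered* if $F\subset E(S_1)\cup E(S_2)$ for some small $S_1,S_2$. Each function $\varphi$ in the lemma is a linear combination of the functions $z\mapsto\mathbf 1\{F\subset z\}$ with $F$ covered. Write $e_z(F)=\mathbf 1\{F\subset z\}$. It suffices to construct an integer combination $\sum_z\nu(z)e_z$, over admissible $z$, that equals 1 at every covered $F$.

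Since $e_ze_{z'}=e_{z\cap z'}$, the $\ell_1$ norm of the coefficients is submultiplicative. Moreover, a product uses only admissible patterns as soon as one of its factors does.

Fix a set $S$ of lines that is a union of two small sets. Let $\mathcal C_S$ be the family of sets $E(S_1)\cup E(S_2)$ with $S_1,S_2$ small and $S_1\cup S_2=S$. It has at most $3^m$ members. For each subfamily $\mathcal C\subset\mathcal C_S$ we construct a combination $\psi_{\mathcal C}$ that equals 1 at every $F$ contained in a member of $\mathcal C$.

Put $\psi_\emptyset=0$. For nonempty $\mathcal C$, let $z_0$ be the set of entries that lie in at least a fraction $1-\eta/4$ of its members. Then $z_0\subset E(S)$. On average, a member of $\mathcal C$ misses at most $\eta|z_0|/4\le\eta t_1t_2$ entries of $z_0$, so $z_0$ is admissible.

List the entries of $\Gamma\setminus z_0$ as $g_1,g_2,\dots$, and put $z_i=z_0\cup\{g_1,\dots,g_i\}$. Let $\mathcal C_i$ consist of the members of $\mathcal C$ that contain $g_i$, so that $|\mathcal C_i|<(1-\eta/4)|\mathcal C|$. Define recursively

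$$\psi_{\mathcal C}=e_{z_0}+\sum_{i\ge1}(e_{z_i}-e_{z_{i-1}})\,\psi_{\mathcal C_i}.$$

Suppose $F$ lies in a member of $\mathcal C$. If the $i$th difference is nonzero at $F$, then $g_i\in F$. That member then belongs to $\mathcal C_i$, so $\psi_{\mathcal C_i}(F)=1$ by induction. The sum therefore telescopes to $e_\Gamma(F)=1$.

The recursion reaches the empty family within $\lceil5m/\eta\rceil$ steps. Each step turns a bound $N$ on the coefficient norm into $1+2k_1k_2N$. Hence $\psi_{\mathcal C_S}$ has coefficient norm at most $(3k_1k_2)^{\lceil5m/\eta\rceil}$.

Finally, $\sum_{U\subset S}(-1)^{|S\setminus U|}e_{E(U)}(F)$ is the indicator that $S$ is exactly the set of lines meeting $F$. If $F$ is covered, this set $S$ is a union of two small sets, and $F$ lies in a member of $\mathcal C_S$. We may thus take

$$\sum_z\nu(z)e_z=\sum_S\psi_{\mathcal C_S}\sum_{U\subset S}(-1)^{|S\setminus U|}e_{E(U)},$$

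where $S$ ranges over unions of two small sets. There are at most $(k_1+k_2+1)^m$ of these, and each inner sum has at most $2^m$ terms. The total norm is at most $(3k_1k_2)^{2m+\lceil5m/\eta\rceil}\le(3k_1k_2)^{8m/\eta}$. $\square$

### 7.3 Proof of Lemma 8

Put $R_0=P$, and define

$$C_j=R_{j-1}^{1/2},\qquad B_j=TC_j,\qquad R_j=TR_{j-1}-B_j^2 .$$

For fixed $G$, let $C$ and $\tilde C$ be independent copies of $C_j(\rho G+\sqrt{1-\rho^2}\,\xi)$. Then

$$R_j(G)=\mathbb EC^2-(\mathbb EC)^2=\tfrac12\mathbb E(C-\tilde C)^2\succeq0,$$

so the recursion is well defined. Since $R_j\preceq TR_{j-1}$, induction gives $\|C_j\|_F^2=\operatorname{tr}R_{j-1}\le M$. Unrolling the recursion gives the stated identity with $R=R_J$.

We have $-\tilde C\preceq C-\tilde C\preceq C$. By Weyl's monotonicity principle, the positive eigenvalues of $C-\tilde C$ are dominated by those of $C$, and the absolute values of its negative eigenvalues by those of $\tilde C$. Thus $\operatorname{tr}(C-\tilde C)^4\le\operatorname{tr}C^4+\operatorname{tr}\tilde C^4$. By Jensen's inequality,

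$$\|R_j(G)\|_F^2\le\tfrac14\mathbb E\operatorname{tr}(C-\tilde C)^4\le\tfrac12\mathbb E\operatorname{tr}C^4\le\tfrac12\sup\|R_{j-1}\|_F^2 .$$

Since $\|R_0\|_F\le\operatorname{tr}P\le M$, the bound on $R$ follows. $\square$

## 8 Appendix: Gaussian estimates

If $\phi$ is $\kappa$-Lipschitz, then $\operatorname{Var}\phi(G)\le\kappa^2$ and $\mathbb P(\phi(G)>\mathbb E\phi(G)+s)\le e^{-s^2/(2\kappa^2)}$ for $s\ge0$ [5]. A standard Gaussian $k_1\times k_2$ matrix has expected operator norm at most $\sqrt{k_1}+\sqrt{k_2}$ [13].

For a fixed matrix $N$, the law of $G+N$ has density $\exp(\langle G,N\rangle-\|N\|_F^2/2)$ with respect to the law of $G$. The Cauchy–Schwarz inequality gives, for every measurable set $\mathcal B$,

$$\mathbb P(G+N\in\mathcal B)\le e^{\|N\|_F^2/2}\,\mathbb P(G\in\mathcal B)^{1/2}. \tag{17}$$

On the set $\{\langle G-N,N\rangle\le s\}$ the density is at most $e^{s+\|N\|_F^2/2}$. Hence, for every measurable $\phi\ge0$,

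$$\mathbb E\big[\mathbf 1\{\langle G,N\rangle\le s\}\,\phi(G+N)\big]\le e^{s+\|N\|_F^2/2}\,\mathbb E\phi(G). \tag{18}$$

## 9 Appendix: Convex analysis

We use the following form of the factorization theorem of [16].

**Lemma 9.** *Let $\mathcal C$ be a nonempty convex set of size $r$. There are positive semidefinite matrices of a common order at most $r$, namely $Q_0(x)$ for $x\in\mathcal C$ and $P_0(g)$ for linear functionals $g$ bounded above on $\mathcal C$, such that*

$$\sup_{\mathcal C}g-g(x)=\operatorname{tr}P_0(g)Q_0(x).$$

*The map $P_0$ can be chosen measurable.*

*Proof.* In the description of $\mathcal C$, replace $\mathcal L$ by the affine hull of the feasible pairs $(x,y)$. The range of $M$ at a relative interior point of the feasible set contains its range at every feasible point, and hence at every point of $\mathcal L$. Compressing $M$ to this range leaves the feasible set unchanged and makes the program strictly feasible.

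Strong duality with dual attainment then provides $P_0(g)\succeq0$ such that $\sup_{\mathcal C}g-g(x)=\operatorname{tr}P_0(g)M(x,y)$ on $\mathcal L$. Put $Q_0(x)=M(x,y)$ for any feasible lift $y$ of $x$. The valid pairs $(g,P_0)$ form a semialgebraic set, so there is a semialgebraic, and therefore measurable, selection. $\square$
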